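# The Returns to Replicating a Unit Randomized Experiment under Low Order Network Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

Cortez, Eichhorn and Yu derive their SNIPE estimator of the total treatment effect (TTE) by imagining $M\to\infty$ independent replications of a Bernoulli experiment. They then apply it with $M=1$. We ask what the intermediate values of $M$ are worth. Consider $n$ individuals, network degree $d$, a fixed interaction order $\beta$ and a fixed treatment probability. We determine the minimax mean squared error up to constant factors for all $M\le d^\beta/\log d$. Estimators that are linear in the outcomes cannot improve on the rate $d^{\beta+1}/(nM)$, but a nonlinear unbiased estimator can. When the effect coefficients have bounded absolute sum, the optimal rate is smaller by the factor $\min\{1,\log(d^\beta/M)/M\}$, so replication pays almost quadratically. When only the outcomes are bounded and $\beta\ge2$, the optimal rate decays like $M^{-1-1/\beta}$ once $M\ge\log^2 d$. The lower bounds hold for all estimators, include the logarithm, and extend to noisy outcomes.

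## 1 Introduction

A platform that tests a feature on a fixed fraction of its users can often draw a fresh test group each week. When the effects are short-lived, this produces several replications of one experiment on one population. The obvious analysis estimates the effect each week and averages, which divides the variance by the number of weeks. We show that under network interference this can be far from optimal.

We work in the low order interactions model of Cortez, Eichhorn and Yu [1]. Each outcome is a polynomial of degree at most $\beta$ in the treatments of at most $d$ neighbors. To motivate SNIPE, those authors regress each individual's outcome on its treated subsets across $M$ hypothetical replications. This regression has about $d^\beta$ unknowns, so it is underdetermined unless $M$ is very large. Our question is how well the TTE can be estimated before the regression becomes solvable.

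The answer depends on how the outcomes are bounded. In [1] the bound is on the absolute sum of each individual's coefficients, while later work [2] bounds only the outcomes. The two assumptions give the same minimax rate at $M=1$. Under replication they give different powers of $M$, as Table 1 shows.

| Replications | Estimators | Bounded quantity | Minimax mean squared error |
|---|---|---|---|
| $1$ | all | coefficient sum | between $1/n$ and $d^{\beta+2}/n$, from [1] |
| $M$ | linear | either | $d^{\beta+1}/(nM)$ |
| $M$ | all | outcomes ($\beta\ge2$) | $d^{\beta+1}/(nM^{1+1/\beta})$ |
| $M$ | all | coefficient sum | $d^{\beta+1}\log(d^\beta/M)/(nM^2)$ |

*Table 1. Rates on the worst network of degree $d$, without noise and capped at one. The last three rows are proved here and are displayed for $\log^2d\le M\le d^\beta/\log d$.*

Our contributions are as follows.

(1) We give an unbiased estimator that attains the last two rates on every network of degree at most $d$.

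(2) We prove matching lower bounds for all estimators, biased or not. The case $M=1$ closes the gap in $d$ left in [1], for fixed $\beta$ and treatment probability.

(3) We prove that nonlinearity is necessary. Averaged SNIPE, minimum-norm least squares and ridge regression gain at most the usual factor $M$.

(4) We determine how noise that varies between replications limits the gain.

## 2 Related Literature

Most work on the low order model uses one assignment. Eichhorn et al. [2] extend SNIPE to clustered designs, and Wang and Li [3] adjust it for covariates. Yu, Zhao and Liu [4] develop unbiased cross-fitting under interference. The minimax theories of Kandiros, Harshaw and Sävje [5] and of Karwa and Airoldi [6] also concern a single assignment.

Staggered rollouts [7] use $\beta+1$ rounds with different treatment probabilities and achieve variance $O(d^2/n)$ by extrapolation. They require the treated fraction to change, whereas we hold it fixed. Panel experiments under interference are studied in [8]. Agarwal et al. [9] learn whole outcome functions from repeated assignments by least squares and the Lasso, in order to control regret. To our knowledge, the minimax error for the TTE has not been studied as a function of $M$.

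Our estimator fits a function and applies an unbiased rule to the residual. This is the classical separation of the main part in Monte Carlo integration [10], and it is related to debiasing in sparse regression [11]. The fitting error $\log(d^\beta/M)/M$ is the squared Garnaev–Gluskin width [12], which we obtain by the small-ball method as in [13]. For bounded outcomes we use approximation by functions of few variables [14] and an influence bound from [15]. Learning such polynomials from few samples is studied in [16].

The main work is in the lower bounds. Hardness of learning a function does not imply hardness of estimating one functional of it. Moreover, the disjoint bump functions used in Monte Carlo lower bounds are not low degree polynomials. We instead construct random polynomials whose observed values have small Fisher information. One step adapts Wyner's soft covering idea [17].

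## 3 Model

We fix an integer $\beta\ge1$ and a treatment probability $0<p<1/2$. Constants $c,C>0$, the notation $\asymp$, and the phrase "$d$ large" depend only on $\beta$ and $p$.

### 3.1 Causal Network

Individual $i\in[n]$ has a known in-neighborhood $\mathcal N_i\ni i$. Each neighborhood has at most $d$ members, and each individual lies in at most $d$ neighborhoods. Let $\mathcal S_i^\beta$ be the family of subsets of $\mathcal N_i$ of size at most $\beta$.

### 3.2 Potential Outcomes Model

For $\mathbf z\in\{0,1\}^n$, the outcomes are
$$Y_i(\mathbf z)=\sum_{S\in\mathcal S_i^\beta}c_{i,S}\prod_{j\in S}z_j .$$
We consider two classes, each imposing its bound on every $i$:
$$\mathcal F_1:\ \sum_S|c_{i,S}|\le1,\qquad\qquad \mathcal F_\infty:\ \max_{\mathbf z}|Y_i(\mathbf z)|\le1 .$$
The first is the class of [1], in units where $Y_{\max}=1$. It is contained in the second. The symbol $\star$ stands for either subscript.

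### 3.3 Causal Estimand and Randomized Design

The estimand is $\mathrm{TTE}=\frac1n\sum_i\big(Y_i(\mathbf 1)-Y_i(\mathbf 0)\big)$. The assignments $\mathbf z^1,\dots,\mathbf z^M$ have mutually independent Bernoulli$(p)$ entries. We observe them together with
$$y_i^m=Y_i(\mathbf z^m)+\varepsilon_i^m .$$

**Assumption 1 (Noise).** The vectors $\varepsilon^m$ are i.i.d., centered, and independent of the assignments. They satisfy $\operatorname{Var}(\varepsilon_i^m)\le\sigma^2$ and $\operatorname{Cov}(\varepsilon^m)\preceq d\sigma^2I$.

This permits independent errors as well as shocks shared by communities of size $d$. The setting of [1] is $\sigma=0$.

## 4 Estimator

### 4.1 Intuition in the Linear Setting

The following heuristic explains the exponent two. Take $\beta=1$ and a clique whose members have identical outcomes. An effect $\frac\theta d\sum_jz_j$ changes the TTE by $\theta$, but it fluctuates by only about $\theta/\sqrt d$ between assignments. In a single experiment, the unknown baseline hides this fluctuation.

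To hide it in $M$ replications, one needs about $M$ other unknown coefficients. Their absolute sum is bounded, so each has size about $1/M$, and together they contribute variance $1/M$. Thus replication both averages the nuisance variation and forces it to be small. The resulting error per clique is $d/M^2$.

### 4.2 The General Polynomial Setting

The SNIPE weight is
$$w_i(\mathbf z)=\sum_{S\in\mathcal S_i^\beta}\big((1-p)^{|S|}-(-p)^{|S|}\big)\prod_{j\in S}\frac{z_j-p}{p(1-p)} .$$
Its terms are orthogonal, so $\mathbb Ew_i^2\le Cd^\beta$. The unbiasedness calculation in [1] shows that
$$\mathbb E[w_i(\mathbf z)h(\mathbf z)]=h(\mathbf 1)-h(\mathbf 0)\tag{1}$$
for every polynomial $h$ of degree at most $\beta$ in the treatments of $\mathcal N_i$. For $M\le d^\beta$, define
$$\rho_1=\min\Big\{1,\frac{\log(ed^\beta/M)}M\Big\},\qquad \rho_\infty=\min\Big\{1,\ M^{-1/\beta}+\frac{\log(1+d/M)}M\Big\}.$$

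We use the first $M_0=\lfloor M/2\rfloor$ replications to fit such a polynomial $\widehat Y_i$ for each individual.

- For $\mathcal F_1$, minimize the squared error subject to $\sum_S|\widehat c_{i,S}|\le1$. This is a convex program.
- For $\mathcal F_\infty$, minimize the squared error over polynomials involving at most $s=\lfloor c_0/\rho_\infty\rfloor$ neighbors, where $c_0$ is a small constant. If the fit has second moment above one under the design, rescale it to have second moment one.

If $M_0=0$, or if $s=0$ in the second case, set $\widehat Y_i=0$. For each remaining replication, let
$$T_m=\frac1n\sum_{i=1}^n\Big[\widehat Y_i(\mathbf 1)-\widehat Y_i(\mathbf 0)+w_i(\mathbf z^m)\big(y_i^m-\widehat Y_i(\mathbf z^m)\big)\Big].$$
The estimator $\widehat{\mathrm{TTE}}_\star$ is the average of $T_{M_0+1},\dots,T_M$. At $M=1$ it is SNIPE.

## 5 Properties of the Estimator under Replicated Bernoulli Design

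**Theorem 1.** *Let $1\le M\le d^\beta$. On every network of degree at most $d$, and for all outcomes in $\mathcal F_\star$, the estimator $\widehat{\mathrm{TTE}}_\star$ is unbiased and*
$$\operatorname{Var}\big[\widehat{\mathrm{TTE}}_\star\big]\le C\,\frac{d^{\beta+1}}{nM}\,(\rho_\star+\sigma^2).$$

The proof is in Appendix A. Given the first $M_0$ replications, the $T_m$ are i.i.d. with mean $\mathrm{TTE}$. For $M\ge3$, their sample variance divided by $M-M_0$ is therefore an unbiased variance estimator.

### 5.1 Minimax Lower Bound on Mean Squared Error

Call a network *$\ell$-blocked* if it contains $\lfloor n/\ell\rfloor$ disjoint blocks of $\ell$ individuals, where the members of each block share one neighborhood of size $d$. Every $d$-regular network is $1$-blocked. A union of disjoint $d$-cliques, padded with fewer than $d$ isolated individuals, is $d$-blocked.

**Theorem 2.** *Let $d$ be large and $1\le M\le d^\beta/\log d$. On every $\ell$-blocked network of degree $d$, every estimator satisfies*
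$$\sup\ \mathbb E\big(\widehat{\mathrm{TTE}}-\mathrm{TTE}\big)^2\ge c\min\Big\{1,\frac{\ell\,d^{\beta}}{nM}(\rho_\star+\sigma^2)\Big\}.$$
*The supremum is over outcomes in $\mathcal F_\star$ and noise satisfying Assumption 1.*

The proof is in Appendix B. Let $R_\star$ be the minimax mean squared error on the worst network of degree at most $d$. The zero estimator has error at most $4$, so Theorems 1 and 2 give our main result.

**Corollary 1.** *For $d$ large, $n\ge d$, $\sigma\ge0$ and $1\le M\le d^\beta/\log d$,*
$$R_\star\asymp\min\Big\{1,\ \frac{d^{\beta+1}}{nM}(\rho_\star+\sigma^2)\Big\}.$$

The error thus falls faster than $1/M$ until $\rho_\star$ reaches the noise variance.

For example, take the complete network with $\sigma=0$, so that anyone may affect anyone. Uniformly consistent estimation over $\mathcal F_1$ is possible exactly when $M/\sqrt{n^\beta\log n}\to\infty$. This threshold is roughly the square root of the number of unknowns per individual. Over $\mathcal F_\infty$ with $\beta\ge2$, the condition is $M/n^{\beta^2/(\beta+1)}\to\infty$.

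### 5.2 Linear Estimators

Call an estimator *linear* if it is affine in the observed outcomes. Its weights may depend arbitrarily on the network and on all $M$ assignments.

**Theorem 3.** *Under the conditions of Corollary 1, and for either outcome class, the minimax error among linear estimators on the worst network is*
$$\asymp\min\Big\{1,\frac{d^{\beta+1}}{nM}(1+\sigma^2)\Big\}.$$

The proof is in Appendix C. On the complete network, no linear estimator is uniformly consistent even with $n^\beta/\log n$ replications.

## 6 Conclusions and Future Work

Replication pays more than proportionally long before individual outcome functions are identified. Obtaining this gain requires a nonlinear fit, and its size depends on which boundedness assumption holds.

**Small Treatment Budgets.** Our constants depend on $p$ and $\beta$. We have not determined the rates when $p\to0$ or when $\beta$ grows.

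**The Interpolation Threshold.** Our lower bound stops a logarithmic factor short of $M\asymp d^\beta$, where unconstrained least squares becomes solvable. The exact behavior in that window remains open.

## Appendix A: Proof of Theorem 1

Write $\|h\|^2=\mathbb Eh(\mathbf z)^2$, and let $\|h\|_{\rm emp}^2$ be the mean square over the first $M_0$ replications. The functions
$$\chi_S=\prod_{j\in S}\frac{z_j-p}{\sqrt{p(1-p)}}$$
form an orthonormal basis. For polynomials of degree at most $\beta$, hypercontractivity [18, Ch. 9] and the Paley–Zygmund inequality give
$$\mathbb Eh^4\le C\|h\|^4,\qquad \Pr(|h|\ge\|h\|/2)\ge q_0,\qquad \|h\|\le C\,\mathbb E|h|,\tag{2}$$
where $q_0>0$ is a constant.

**Unbiasedness and reduction to fitting.** Condition on the first $M_0$ replications. By (1), each $T_m$ has mean $\mathrm{TTE}$.

The function $F_i=w_i(Y_i-\widehat Y_i)$ depends only on treatments in $\mathcal N_i$. A nonempty set $S$ lies in at most $d$ neighborhoods, so $\chi_S$ occurs in at most $d$ of the $F_i$. Applying Cauchy–Schwarz to each coefficient, and then (2), gives
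$$\operatorname{Var}\Big[\sum_iF_i\Big]\le d\sum_i\mathbb EF_i^2\le Cd^{\beta+1}\sum_i\|Y_i-\widehat Y_i\|^2 .$$
The term $\sum_iw_i\varepsilon_i^m$ is uncorrelated with this sum and has variance at most $Cnd^{\beta+1}\sigma^2$. Since $M-M_0\ge M/2$, it remains to prove
$$\mathbb E\|Y_i-\widehat Y_i\|^2\le C(\rho_\star+\sigma^2).\tag{3}$$
We always have $\|Y_i-\widehat Y_i\|\le2$. We may therefore assume that $\rho_\star$ is below a small constant, and hence that $M_0\ge M/3$.

For a set $H$ of polynomials of degree at most $\beta$ and norm one, define
$$W(H)=\mathbb E\sup_{h\in H}M_0^{-1/2}\sum_{m\le M_0}\xi_mh(\mathbf z^m),$$
where the $\xi_m$ are independent uniform signs. Mendelson's small-ball inequality [19, Prop. 5.1] states that, with probability at least $1-e^{-u^2/2}$,
$$\sqrt{M_0}\,\inf_{h\in H}\|h\|_{\rm emp}\ge q_0\sqrt{M_0}/4-2W(H)-u/4.$$
Taking $u=q_0\sqrt{M_0}/2$, we obtain a constant $\kappa>0$ such that
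$$W(H)\le\kappa\sqrt{M_0}\quad\Longrightarrow\quad\Pr\Big(\inf_{h\in H}\|h\|_{\rm emp}<\kappa\Big)\le e^{-\kappa M_0}.\tag{4}$$

**Bounded coefficient sums.** The coefficients of $h=\widehat Y_i-Y_i$ in the basis $\chi_S$ have absolute sum at most a constant $C_1$. Let $H$ consist of the norm-one polynomials on $\mathcal N_i$ for which this sum is at most $C_1/r$.

The variables $G_S=M_0^{-1/2}\sum_m\xi_m\chi_S(\mathbf z^m)$ are subgaussian with a constant parameter. Truncating each at a level $\lambda$ gives
$$W(H)\le\frac{C_1\lambda}r+\Big(\sum_S\mathbb E(|G_S|-\lambda)_+^2\Big)^{1/2}\le\frac{C_1\lambda}r+Cd^{\beta/2}e^{-c\lambda^2}.$$
Take $\lambda^2$ to be a large multiple of $\log(ed^\beta/M_0)$, and put $r=2C_1\lambda/(\kappa\sqrt{M_0})$. Then (4) applies, and $r^2\le C\rho_1$.

Outside the exceptional event, either $\|h\|\le r$ or
$$\kappa\|h\|\le\|h\|_{\rm emp}\le2\|\varepsilon_i\|_{\rm emp}.$$
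The last inequality holds because $Y_i$ is feasible in the least squares problem. Thus $\mathbb E\|h\|^2\le r^2+C\sigma^2+4e^{-\kappa M_0}$, which proves (3).

**Bounded outcomes.** We first approximate $Y_i$ using few neighbors.

**Lemma 1.** *If $f$ has degree at most $\beta$ and $|f|\le1$, then for each $s\ge1$ there is a set $A$ of at most $s$ of its variables such that $f_A=\mathbb E[f\mid\mathbf z_A]$ satisfies $\|f-f_A\|^2\le C/s$.*

*Proof.* Let $\Delta_jf(\mathbf z)$ be the change in $f$ when $z_j$ is flipped. Fix $\mathbf z$, and independently flip each coordinate having $\Delta_jf(\mathbf z)>0$ with probability $u$. The expected value of $f$ is a polynomial in $u$ of degree at most $\beta$, bounded by one on $[0,1]$. By Markov's polynomial inequality, its derivative at zero, which is $\sum_j(\Delta_jf(\mathbf z))_+$, is at most $2\beta^2$.

Applying this also to $-f$ gives $\sum_j|\Delta_jf|\le4\beta^2$. By (2), $\sum_j\|\Delta_jf\|\le C$. Let $A$ contain the $s$ variables with the largest $\|\Delta_jf\|$. The Efron–Stein inequality gives
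$$\|f-f_A\|^2\le\sum_{j\notin A}\|\Delta_jf\|^2\le C/s.\qquad\square$$

Now take $s=\lfloor c_0/\rho_\infty\rfloor\ge1$. Polynomials in a given set of at most $2s$ variables form a space of dimension $D\le(2s+1)^\beta\le(3c_0)^\beta M$. Its unit sphere has $W\le\sqrt D$. The logarithm of the number of such sets is at most
$$2s\log\frac{ed}{2s}\le2s\log\frac{eM}{2s}+2s\log\Big(1+\frac dM\Big)\le2c_0M\Big(1+\log\frac e{2c_0}\Big).$$
For small $c_0$, (4) and a union bound show that $\|h\|_{\rm emp}\ge\kappa\|h\|$ on all these spaces, except with probability $e^{-\kappa M_0/2}$.

Let $\widetilde Y_i$ be the fit before rescaling, and let $f_A$ approximate $Y_i$ as in Lemma 1. Outside the exceptional event,
$$\kappa\|\widetilde Y_i-f_A\|\le\|\widetilde Y_i-f_A\|_{\rm emp}\le2\|Y_i-f_A+\varepsilon_i\|_{\rm emp}.$$
The expected square of the right side is at most $C(1/s+\sigma^2)$. Rescaling projects onto a ball containing $Y_i$, so it does not increase the distance to $Y_i$. This proves (3) and Theorem 1. $\square$

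## Appendix B: Proof of Theorem 2

For a random vector $Z$ with density $h$, let
$$\mathbf J(Z)=4\int\nabla\sqrt h\,(\nabla\sqrt h)^\top$$
be its Fisher information matrix, and let $J(Z)=\operatorname{tr}\mathbf J(Z)$. We use three forms of data processing.

- Adding an independent vector cannot increase $\mathbf J$.
- The matrix of a subvector is at most the corresponding principal submatrix.
- If $\mathbf J(g)\preceq CI$ and $\Phi$ has full row rank, then $\mathbf J(\Phi g)\preceq C(\Phi\Phi^\top)^{-1}$.

We also use the van Trees inequality [20]. If $\theta$ is independent of $Z$ and has a compactly supported density with information $I_0$, then any estimate of $\theta$ from $Z+\theta x$ has mean squared error at least $1/(I_0+x^\top\mathbf J(Z)x)$.

### B.1 Reduction to Masks

A *mask* is a random polynomial $f$ of degree at most $\beta$ in $\lfloor d/2\rfloor$ treatments, with $f(\mathbf 1)=f(\mathbf 0)$. It is drawn independently of the $M$ assignments $X$ of these treatments. Write $f(X)\in\mathbb R^M$ for its values.

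The mask has *strength* $\alpha$ if there is an event $\mathcal G$, determined by $X$ and possibly by independent auxiliary randomness, such that
$$\Pr(\mathcal G^c)\le d^{-2\beta},\qquad \mathbb E\big[J(f(X)\mid X)\,\mathbf 1_{\mathcal G}\big]\le M/\alpha .$$
It is *admissible* for $\mathcal F_\star$ if $2f$ satisfies the bound defining that class, except with probability at most $d^{-2\beta}$.

**Lemma 2.** *Suppose an admissible mask has strength $\alpha\in[d^{-\beta},1]$. On an $\ell$-blocked network, the minimax error is at least $c\min\{1,\ell d^\beta\alpha/(nM)\}$, even without noise.*

*Proof.* Split the neighborhood of each block into two halves, and place an independent mask $f$ on the first. On the second, let $\psi$ be the average of $\prod_{j\in S}(z_j-p)$ over all subsets $S$ of size $\beta$. The coefficient sum of $\psi$ is at most $2^\beta$, and
$$\mathbb E\psi=0,\qquad\mathbb E\psi^2\le Cd^{-\beta},\qquad\psi(\mathbf 1)-\psi(\mathbf 0)=(1-p)^\beta-(-p)^\beta>0 .$$

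Put
$$B=\lfloor n/\ell\rfloor,\qquad A=d^\beta\alpha/M,\qquad B_0=\min\{B,\lceil A\rceil\}.$$
Form $\lfloor B/B_0\rfloor$ groups of $B_0$ blocks. For each group, independently draw $\theta$ from a fixed density on $[-2^{-\beta-1},2^{-\beta-1}]$ with finite information. All members of a block receive the outcome $f+\theta\psi$. Individuals outside the groups receive zero.

Given the assignments, a group's information about $\theta$ is the sum over its blocks of $x^\top\mathbf J(f(X)\mid X)x$, where $x$ lists the $M$ values of $\psi$. For each block, $x$ has independent centered entries and is independent of that block's $(X,\mathcal G)$. Hence
$$\mathbb E\big[x^\top\mathbf Jx\,\mathbf 1_{\mathcal G}\big]\le Cd^{-\beta}M/\alpha=C/A .$$
By a union bound and Markov's inequality, the group's information is at most $CB_0/A$ with probability at least $1/2$. By van Trees, the Bayes error for $\theta$ is at least
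$$c\min\{1,A/B_0\}.\tag{5}$$

Now condition each mask on its admissibility bound, so that all outcomes lie in $\mathcal F_\star$. This changes a group's prior by at most $B_0d^{-2\beta}$ in total variation. Since $|\theta|\le1/4$, its Bayes error changes by at most the same amount. We have $d^{-\beta}\le A\le d^\beta$ and $B_0\le1+A$, so (5) persists for large $d$.

Given the assignments and outcomes, the groups have independent posteriors. The TTE is a positive constant times $(\ell B_0/n)\sum\theta$. Its Bayes error is therefore at least
$$c\Big\lfloor\frac B{B_0}\Big\rfloor\Big(\frac{\ell B_0}n\Big)^2\min\Big\{1,\frac A{B_0}\Big\}\ge c'\,\frac{\min\{B,A\}}B .\qquad\square$$

To obtain the noise term of Theorem 2, replace each mask's values by $M$ independent $N(0,\sigma^2)$ shocks shared within the block. Assumption 1 holds because $\ell\le d$. Here $J=M/\sigma^2$ and there are no exceptional events, so the proof applies with any $\alpha=\sigma^2>0$.

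Finally, $\mathcal F_1\subset\mathcal F_\infty$ and $\rho_\infty\le M^{-1/\beta}+\rho_1$. Theorem 2 therefore follows from Lemmas 4 and 5 below.

### B.2 A Mask for Bounded Outcomes

Let $\bar s=\lfloor d/(4\beta)\rfloor$. For $b\le\beta$ and $s\le\bar s$, form vectors $u_1,\dots,u_b\in\{0,\pm1\}^s$ whose entries are differences $z_j-z_{j'}$ over disjoint pairs of treatments. Define
$$\phi(\mathbf z)=u_1\otimes\cdots\otimes u_b,\qquad q=(2p(1-p))^b<1/2 .$$
Each coordinate $\phi_S$, for $S\in[s]^b$, has degree $b$ and coefficient sum $2^b$. It vanishes at $\mathbf 0$ and $\mathbf 1$. Also $\mathbb E\phi\phi^\top=qI$. Let $\Phi$ be the matrix with rows $\phi(\mathbf z^1),\dots,\phi(\mathbf z^M)$.

The next lemma follows the distance argument of [21].

**Lemma 3.** *If $M\le s^b/4$, then $\operatorname{tr}(\Phi\Phi^\top)^{-1}\le2M/(qs^b)$ with probability at least $1-Ce^{-cs}$.*

*Proof.* Fix a row $\phi$ and condition on the others. Let $Q$ project onto the orthogonal complement of their span. The corresponding diagonal entry of $(\Phi\Phi^\top)^{-1}$ is $1/(\phi^\top Q\phi)$, and $\mathbb E\phi^\top Q\phi\ge3qs^b/4$.

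Reveal $u_1,\dots,u_b$ in turn. At each step, the conditional expectation of $\phi^\top Q\phi$ is a quadratic form in the new vector. Its matrix has operator norm at most $s^{b-1}$ and Frobenius norm at most $s^{b-1/2}$. By the Hanson–Wright inequality, the step changes the conditional expectation by more than $qs^b/(4b)$ with probability at most $2e^{-cs}$. A union bound over steps and rows completes the proof. $\square$

**Lemma 4.** *There is a mask of strength $cM^{-1/\beta}$ that is admissible for $\mathcal F_\infty$.*

*Proof.* Take $b=\beta$ and set $\|g\|_*=\max_{\mathbf z}|\langle g,\phi(\mathbf z)\rangle|$. This function is $s^{\beta/2}$-Lipschitz. The vector $\phi$ takes at most $3^{\beta s}$ values, so a standard Gaussian $g$ satisfies $\mathbb E\|g\|_*\le\Lambda:=Cs^{(\beta+1)/2}$.

Multiply the Gaussian density by $(1-\|g\|_*/(4\Lambda))_+^2$ and normalize. The normalizing integral is at least $1/8$, and the cutoff before squaring is bounded and $1$-Lipschitz. Differentiating the square root of the new density therefore gives $\mathbf J(g)\preceq CI$.

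With this law, $f_s=\langle g,\phi\rangle/(4\Lambda)$ satisfies $|f_s|\le1$. On the event of Lemma 3,
$$J(f_s(X)\mid X)\le C\Lambda^2M/s^\beta\le C'Ms .$$

We combine several scales to make the exceptional event rare enough. Let $s_0=\lceil(4M)^{1/\beta}\rceil$, which is at most $\bar s$ for large $d$. Using independent coefficients, put
$$f=\sum_{j\ge0:\ 2^js_0\le\bar s}2^{-j-2}f_{2^js_0}.$$
Then $|f|\le1/2$. Let $\mathcal G$ be the event that the bound of Lemma 3 holds at some scale. The largest scale gives $\Pr(\mathcal G^c)\le Ce^{-cd}$.

If $j$ is the first successful scale, then $J(f(X)\mid X)\le C8^jMs_0$. For $j\ge1$ this requires failure at scale $j-1$, which has probability at most $Ce^{-c2^j}$. Summing over $j$ gives $\mathbb E[J\mathbf 1_{\mathcal G}]\le CMs_0$. $\square$

### B.3 A Mask for Bounded Coefficient Sums

**Lemma 5.** *There is a mask of strength $c\rho_1$ that is admissible for $\mathcal F_1$.*

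The logarithm comes from hiding which coefficients are large. We use four published results. Write $\bar d(P,Q)$ for the least expected fraction of differing coordinates over couplings of $P$ and $Q$. Write $W_2$ for the quadratic Wasserstein distance and $\mathsf H$ for differential entropy.

**(a) Row products [22].** Suppose the entries of the tensor factors are independent, centered, bounded by one, and of variance at least a constant. If $M\le cs^b/\log\log s$ and $s$ is large, then $\Phi\Phi^\top\succeq c's^bI$ with probability at least $1-Ce^{-c''s}$.

**(b) Smoothing [23].** If three independent real variables have densities of total variation at most $V$, then their sum has Fisher information at most $3V^2/2$.

**(c) Marton's inequality [24].** For a product law $Q$ on $\mathbb R^M$, we have $\bar d(P,Q)\le\sqrt{\mathrm{KL}(P\|Q)/(2M)}$.

**(d) The HWI inequality [25].** For laws with finite second moments and finite Fisher information,
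$$|\mathsf H(P)-\mathsf H(Q)|\le W_2(P,Q)\sqrt{\max\{J(P),J(Q)\}}.$$

*Proof of Lemma 5.* First suppose $M\ge\log d$. Take $b=1$ if $M\le\sqrt d$, and $b=\beta$ otherwise. Put $L=\log(d^b/M)$. Then
$$\log\log d\le L\le\beta\log d,\qquad L/M\ge c\rho_1 .$$
For a constant $C_0\ge6\beta$ to be chosen in Step 3, define
$$k=\lceil C_0M/L\rceil,\qquad K=k\lceil L\rceil,\qquad a_j=\frac k{j^2},\qquad v_j=\frac{k^2}{j^3},\qquad t=v_K .$$
Thus $6\le k\le2C_0M/L$ and $K\le4C_0M$. Using the features with $s=\bar s$, let
$$f_{\rm sp}=\sum_{j=k+1}^Ka_j\xi_j\phi_{S_j},$$
where the signs $\xi_j$ and indices $S_j\in[\bar s]^b$ are independent and uniform. Its coefficient sum is at most $2^\beta$.

We compare $f_{\rm sp}(X)$ with a vector having independent entries. Let $U_j$ be independent copies of one feature, so that $\Pr(U_j=1)=\Pr(U_j=-1)=q/2$. For $k\le i\le K$, put
$$Z_i=\sum_{i<j\le K}a_jU_j+N(0,t),$$
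and let $Q_i$ be the law of $M$ independent copies of $Z_i$. Constants in Steps 1 and 2 do not depend on $C_0$.

**Step 1: $Z_i$ is a sum of two independent variables, each with information at most $C/v_i$.**

Split $Z_i$ into six independent pieces according to $j$ modulo $6$, giving each a sixth of the Gaussian variance. Divide one piece by $\sqrt{v_i}$. Let $h$ be the resulting density and $\widehat h$ its characteristic function. Its variance is at most $2$.

The non-Gaussian factors of $\widehat h(\omega)$ are $1-q+q\cos(a_j\omega/\sqrt{v_i})$, and they lie in $[1-2q,1]$. Logarithmic differentiation therefore gives $|\widehat h'(\omega)|\le C|\omega|\widehat h(\omega)$.

For $|\omega|\ge1$, put $j_0=i\sqrt{|\omega|}$. Every $j>j_0$ has $a_j|\omega|/\sqrt{v_i}\le1$. If $2j_0\le K$, use the factors with $j_0<j\le2j_0$, of which the piece has at least $j_0/12$. Otherwise use the Gaussian factor and $t\ge k^2/(2j_0)^3$. In both cases,
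$$\widehat h(\omega)\le\exp\Big(-\frac{c\,\omega^2k^2}{j_0^3v_i}\Big)=e^{-c\sqrt{|\omega|}} .$$
Cauchy–Schwarz and Plancherel now give
$$\int|h'|\le C\big(\|\omega\widehat h\|_{L^2}+\|(\omega\widehat h)'\|_{L^2}\big)\le C'.$$
Apply (b) to the first three pieces and to the last three.

**Step 2: replacing one term.**

Fix $k<i\le K$ and write $a=a_i$. Given $X$, let $P_i$ be the law of $a\xi\phi_S(X)$ plus an independent draw from $Q_i$. Its average over $X$ is $Q_{i-1}$.

Let $h$ now be the density of $Z_i$, and let $h_\pm(y)=h(y\mp a)$. The density $\nu$ of $Z_{i-1}$ satisfies $\nu\ge c(h+h_++h_-)$. For $U\in\{0,\pm1\}$,
$$h(y-aU)=h(y)+U\,h_o(y)+U^2h_e(y),$$
where $h_o=(h_+-h_-)/2$ and $h_e=(h_++h_-)/2-h$.

Every density $g$ with finite information satisfies
$$\int\frac{(g-g(\cdot-x))^2}{g+g(\cdot-x)}\le2\int\big(\sqrt g-\sqrt{g(\cdot-x)}\big)^2\le\frac{x^2J(g)}2 .\tag{6}$$
Since $a^2/v_i=1/i$, Step 1 gives $\int h_o^2/\nu\le C/i$.

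For the even part, write $h=g_1*g_2$ as in Step 1. Then
$$-2h_e=(g_1-g_{1,+})*(g_2-g_{2,-}),\qquad (g_1+g_{1,+})*(g_2+g_{2,-})\le C\nu .$$
Cauchy–Schwarz inside the convolution bounds $\int h_e^2/\nu$ by a constant times the product of two integrals of the form (6). Hence $\int h_e^2/\nu\le C/i^2$.

Let $(\xi',S')$ be an independent copy of $(\xi,S)$, and put $U=\xi\phi_S(\mathbf z)$ and $U'=\xi'\phi_{S'}(\mathbf z)$. Independence of the replications gives
$$1+\mathbb E_X\chi^2(P_i\|Q_{i-1})=\mathbb E_{\xi,S,\xi',S'}(1+\gamma)^M,$$
where
$$\gamma=\int\frac{\operatorname{Cov}_{\mathbf z}\big(h(y-aU),h(y-aU')\big)}{\nu(y)}\,dy\ \ge-1 .$$
There are three cases.

- If $S$ and $S'$ differ in every position, then $U$ and $U'$ are independent, so $\gamma=0$.
- If they are distinct but agree somewhere, sign symmetry gives $\mathbb EUU'=\mathbb EUU'^2=\mathbb EU^2U'=0$. Only $h_e$ contributes, so $\gamma\le C/i^2$. This case has probability at most $b/\bar s$.
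- If $S=S'$, then $\gamma\le C/i$. This case has probability $\bar s^{-b}$.

Using $e^x-1\le xe^x$ and $M/i\le L/C_0$, we conclude that
$$\mathbb E_X\chi^2(P_i\|Q_{i-1})\le Ce^{CL/C_0}\Big(\frac1{d^b}+\frac M{d\,i^2}\Big).\tag{7}$$

**Step 3: replacing all terms.**

Given $X$, let $\mu_i$ be the law of $\sum_{k<j\le i}a_j\xi_j\phi_{S_j}(X)$ plus an independent draw from $Q_i$. Thus $\mu_k=Q_k$, and $\mu_K$ is the law of $f_{\rm sp}(X)+N(0,tI)$.

Adding a common independent vector cannot increase $\bar d$, so $\bar d(\mu_i,\mu_{i-1})\le\bar d(P_i,Q_{i-1})$. The triangle inequality, (c), (7) and $\mathrm{KL}\le\chi^2$ give
$$\mathbb E\,\bar d(\mu_K,Q_k)\le Ce^{CL/C_0}\Big(\frac K{\sqrt{Md^b}}+\frac{\log(K/k)}{\sqrt d}\Big).$$
The first term in parentheses is at most $4C_0e^{-L/2}$. The second is at most $e^{-L/(2\beta)}\log\lceil L\rceil$. Fix $C_0$ large enough that the right side is at most $Ce^{-L/(4\beta)}$.

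For every $X$, each coordinate under $\mu_K$ or $Q_k$ has fourth moment at most $C/k^2$, by Khintchine's inequality. Applying Cauchy–Schwarz to a coupling that attains $\bar d$ gives $W_2^2\le C(M/k)\sqrt{\bar d}$. Therefore $\mathcal W:=W_2(\mu_K,Q_k)$ satisfies
$$\mathbb E\mathcal W\le C\sqrt{M/k}\;e^{-L/(16\beta)}.\tag{8}$$

**Step 4: from transport to information.**

Let a superscript $u$ denote convolution with $N(0,uI)$. For $u\ge t$, both $\mu_K^u$ and $Q_k^u$ have $J\le M/t$, and their $W_2$ distance is at most $\mathcal W$. By (d), their entropies differ by at most $\mathcal W\sqrt{M/t}$.

De Bruijn's identity states that $\frac{d}{du}\mathsf H=J/2$, and $J$ decreases with $u$. Consequently,
$$\frac t2J(\mu_K^{2t})\le\mathsf H(\mu_K^{2t})-\mathsf H(\mu_K^t)\le\frac t2J(Q_k)+2\mathcal W\sqrt{M/t}.$$
Step 1 gives $J(Q_k)\le CMk$, and $1/t=k\lceil L\rceil^3$. With (8), this yields
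$$\mathbb E\,J\big(f_{\rm sp}(X)+N(0,3tI)\mid X\big)\le CMk\big(1+L^{9/2}e^{-L/(16\beta)}\big)\le C'Mk.\tag{9}$$

**Step 5: producing the Gaussian term inside the model.**

Use the features with $s=\lceil(ML^{3/2})^{1/b}\rceil$. For large $d$ we have $s\le\bar s$, because $ML^{3/2}=d^bL^{3/2}e^{-L}$. The hypothesis of (a) holds because $L\ge\log\log d$. Our choice of $b$ also ensures $s/\log d\to\infty$.

For an independent standard Gaussian vector $g$, put $f_{\rm G}=s^{-b}\langle g,\phi\rangle$. By Gaussian concentration, its coefficient sum is at most $2^{\beta+1}$, except with probability $e^{-s^b/2}\le d^{-2\beta}$.

Let $\mathcal G$ be the event in (a), so that $\Pr(\mathcal G^c)\le d^{-2\beta}$. On $\mathcal G$, the conditional covariance of $f_{\rm G}(X)$ is at least
$$\frac c{ML^{3/2}}\,I\succeq3tI,$$
since $t\le1/(C_0ML^2)$ and $d$ is large. It follows from (9) that
$$f=\frac{f_{\rm sp}+f_{\rm G}}{6\cdot2^\beta}$$
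is admissible for $\mathcal F_1$ and has strength $c/k\ge c'\rho_1$.

**Step 6: fewer than $\log d$ replications.**

If $M<\log d$, use the mask for $M'=\lceil\log d\rceil$, which has constant strength. Treat the extra assignments as auxiliary randomness. The event $\mathcal G$ is invariant under permutations of the replications, so each diagonal entry of $\mathbb E[\mathbf J\mathbf 1_{\mathcal G}]$ is at most $C$. Passing to the first $M$ coordinates gives $\mathbb E[J\mathbf 1_{\mathcal G}]\le CM$. This proves Lemma 5, and with it Theorem 2. $\square$

## Appendix C: Proof of Theorem 3

For the upper bound, use the better of the zero estimator and averaged SNIPE. The latter is our estimator with $\widehat Y_i=0$, so the first part of Appendix A bounds its variance.

For the lower bound, the noise term follows from Theorem 2. For the remaining term, use the prior in Lemma 2 on disjoint cliques. Take the mask $f=2^{-\beta-1}\xi\phi_S$, where $b=\beta$, $s=\bar s$, and $\xi$ and $S$ are uniform. All outcomes then lie in $\mathcal F_1$.

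Given the assignments, the error of a linear estimator is affine in the outcome coefficients. Its Bayes error therefore depends only on their first two moments. In particular, it is unchanged if each mask is replaced by
$$2^{-\beta-1}\bar s^{-\beta/2}\langle g,\phi\rangle,$$
with $g$ standard Gaussian.

By Lemma 3, this Gaussian mask has constant strength. The proof of Lemma 2, with the conditioning step omitted, bounds the Bayes error of every estimator under the new prior below by $c\min\{1,d^{\beta+1}/(nM)\}$. The same bound therefore holds for linear estimators under the original prior. $\square$
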